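# Central-DP Accuracy for Fully Decentralized Mean Estimation under Permanent and Targeted Dropouts

Claude

*Autonomous unpublished manuscript*

## Abstract

Sabater, Ben Mokhtar and Ramon proved that their gossip protocol IncA computes a differentially private mean with nearly the accuracy of a trusted curator, provided that no party leaves permanently. We remove this proviso. Our protocol, RelA, attains the same error when a constant fraction of the $n$ parties leaves, and it counts every party that took part in the first iteration. It needs no coordinator, keys or computational assumptions. It uses $O(\log n)$ iterations and $O(\log^2 n)$ short messages per party, dissemination included. Privacy holds for any number of later dropouts, even adaptively chosen ones. When dropouts are chosen with full knowledge of the communication pattern, the noise stays at the central level, and the bias is within a factor $O(\log^2 n)$ of a lower bound. With an honest majority and fewer dropouts, a variant also matches the curator's leading constant. Finally, we prove that IncA itself cannot have these guarantees.

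## 1 Introduction

Averaging private values is the basic step of decentralized learning. Let $\sigma^2$ be the variance that the Gaussian mechanism needs at sensitivity one. A trusted curator can release the mean of $n$ values in $[0,1]$ with mean squared error (MSE) $\sigma^2/n^2$. If each party perturbs its own value, the error is $\sigma^2/n$. The aim is to reach the first rate when parties may collude, any of them may disconnect, and none coordinates the others.

The main theorem of Sabater, Ben Mokhtar and Ramon [1, Section 4.3] gives IncA an error arbitrarily close to $\sigma^2/(n_Hn)$, where $n_H$ is the number of honest parties. It assumes no dropouts, a rank condition on the hidden messages, and a canceling noise whose variance is not explicitly bounded. Their privacy results extend to dropouts, but accuracy under permanent dropouts is evaluated only by experiment.

Secret sharing within small random committees is the usual remedy for dropouts. However, the adversary of [1] knows who communicates with whom. If it can also choose who disconnects, it can remove whole committees. A protocol with one output committee then produces nothing. A protocol with many output committees may release sums over different sets of parties, whose differences reveal private values.

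We show that the committees need not agree on a set of contributors. It suffices that they agree on fractional weights up to a polynomially small error, which a negligible extra noise then hides. Gossip on an expander enforces such agreement for *every* pattern of failures.

### 1.1 Contributions

Let $\rho$ and $\gamma$ be the fractions of corrupted and dropped parties, and let each message be overheard with probability $q$.

1. For all constants with $\gamma<(1-\rho)(1-q)^2$, RelA attains under permanent dropouts the error that [1] proves without dropouts (Theorem 4.4). The noise levels are explicit, and no rank condition has to be checked.
2. The same theorem covers dropouts that target the communication pattern. To our knowledge, RelA is the first protocol without a server that keeps central-level noise in this setting with polylogarithmic communication per party.
3. If $q=0$ and $2\rho+\gamma<1$, we remove the factor $n/n_H$ (Theorem 4.5). We also show how to avoid public random coins (Proposition 4.6).
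4. With $T$ iterations, $M$ messages per party and a constant fraction of dropouts, IncA has error $\Omega(\sigma^2/(nMT))$ (Theorem 5.1). At polylogarithmic cost, RelA is therefore better by a factor $n/\mathrm{polylog}\,n$. Theorem 5.2 shows that our bias is nearly optimal and that, for $q=0$, the threshold $\rho+\gamma=1$ is sharp.

### 1.2 Structure of the paper

Section 2 fixes the model, Section 3 describes RelA, and Section 4 states its guarantees. Section 5 gives lower bounds, Section 6 discusses earlier work, and Section 7 concludes. The proofs are in Appendix A.

## 2 Preliminaries

Throughout, $n$ is large compared with the fixed constants $\rho,q,\gamma$ and $c\ge1$. Constants in $O(\cdot)$ depend only on these. We write $\mathbf 1$ for the all-ones vector.

### 2.1 Problem Statement

Each party $i\in P=[n]$ holds $x_i\in[0,1]$. Let $S$ be the set of parties online in the first iteration, and let $s=|S|$. The target is $\bar x_S=\frac1s\sum_{i\in S}x_i$, so it includes parties that leave immediately afterwards. Every party online in the last iteration outputs an estimate. The MSE is the expectation of the largest squared error among these outputs.

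### 2.2 Differential Privacy

A protocol is $(\varepsilon,\delta)$-DP if
$$\Pr_x[\text{view}\in Y]\le e^\varepsilon\Pr_{x'}[\text{view}\in Y]+\delta$$
for all events $Y$ and all $x,x'$ that differ in one honest party's value. Here "view" is everything the adversary sees.

We fix $\varepsilon,\delta\in(0,1)$. Let $\sigma$ be the least standard deviation for which adding Gaussian noise to a statistic of sensitivity one is $(\varepsilon,\delta)$-DP. Then $\sigma^2\le2\ln(1.25/\delta)/\varepsilon^2$ [18], which is the value used in [1]. We assume $\sigma\le n$, since otherwise the target error exceeds one.

### 2.3 Threat Model

All parties follow the protocol. The communication pattern is given by a public random *table*, which plays the role of the gossip matrices of [1].

The adversary is computationally unbounded. Before the table is drawn, it corrupts a set $\mathcal C$ of at most $\rho n$ parties. It sees their values, coins and messages, and the endpoints of all messages. In addition, each possible message is *tapped* independently with probability $q$, and the adversary reads tapped messages. This combines the collusion model of [1] with the random eavesdropping used in its experiments.

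### 2.4 Communication Model and Failures

Iterations are synchronous, and any party can address any other. As in [1], a party is online or offline for a whole iteration. Let $O^{(t)}$ be the set online in iteration $t$, so that $S=O^{(1)}$. Only these parties send and receive. The sequence $(O^{(t)})_t$ is the *history*. We write $F$ for the set of parties that are ever offline, and $f=|F|$.

We distinguish three kinds of history:

- An *oblivious* history is fixed before the table is drawn.
- A *targeted* history is chosen with knowledge of the table and of which messages are tapped.
- In an *adaptive* history, the adversary picks $O^{(t)}$ from its whole view of the earlier iterations.

## 3 Protocol

RelA (relayed averaging) is a gossip protocol among virtual nodes, each of which is emulated by a committee of parties. It has three parameters:

- a lower bound $h\in[n]$ on the number of honest parties in $S$;
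- a slack $\beta\in[1/n,1]$;
- a replication factor $r\in[n]$.

### 3.1 Base Protocol

Let $m=\lceil C_1\ln n\rceil$ for a large constant $C_1$. Split $P$ into $G=\lceil n/m\rceil$ nonempty groups of size at most $m$, and put $N=rG$. Then $N\le n^2$ and $n\le mG\le2n$. Attach $r$ of the indices $u\in[N]$ to each group, and write $P_u$ for the group of $u$.

Let $A$ be the normalized adjacency matrix of a $d$-regular multigraph on $[N]$ with
$$\|A-\tfrac1N\mathbf 1\mathbf 1^\top\|_2\le\tfrac1{16}.$$
Such graphs exist for an absolute constant $d$ and all large $N$ [19]. Set
$$\sigma_\star^2=\frac{(1+\beta/2)\sigma^2}{h},\quad \xi=n^{-2c-10},\quad K=\lceil1/\xi\rceil,\quad L=\lceil\log_2(3N/\xi)\rceil,\quad \ell=2L+1 .$$

There are $\ell$ layers of $N$ nodes. A node may *fail* because of dropouts, or *resign* by the rule below. It is *ready* if it has not resigned, and *live* if it is ready and does not fail. Each ready node $v$ of layer $t$ has a secret value $y_v^{(t)}$ and two public counters $a_v^{(t)},\omega_v^{(t)}$.

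**Algorithm 1 (RelA on nodes).**

1. *Initialization.* Each $i\in S$ draws $\eta_i\sim\mathcal N(0,\sigma_\star^2)$ and sets $\hat x_i=\lfloor K(x_i+\eta_i)\rfloor/K$. Node $u$ of layer 1 starts with
$$y_u^{(1)}=G\sum_{i\in P_u\cap S}\hat x_i,\qquad a^{(1)}_u=1,\qquad \omega_u^{(1)}=G\,|P_u\cap S|.$$
2. *Mixing* ($2\le t\le L+1$). Set $y_v^{(t)}=\sum_{u\text{ live}}A_{vu}y_u^{(t-1)}$, where $u$ ranges over layer $t-1$. Update the counters in the same way.
3. *Agreement* ($L+2\le t\le\ell$). Let $\lambda_v=\sum_{u\text{ live}}A_{vu}$. If $\lambda_v<3/4$, node $v$ resigns. Otherwise it performs the Mixing update and divides all three numbers by $\lambda_v$.
4. *Opening.* A ready node $v$ of layer $\ell$ *opens* if $a_v^{(\ell)}\ge1-\beta h/(16n)$.

We omit the superscript for layer $\ell$. Mixing spreads the inputs without amplifying any of them. Agreement then makes all remaining nodes hold almost the same linear combination.

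**Lemma 3.1.** *Let an arbitrary set of $b$ nodes fail. There is a vector $\varpi\in[0,1]^N$, determined by the failures in layers below $\ell$, with the following properties.*

*(i) Every ready node $v$ of layer $\ell$ satisfies $(y_v,a_v,\omega_v)=\sum_u\pi_{vu}\,(y_u^{(1)},1,\omega_u^{(1)})$, for coefficients with $|N\pi_{vu}-\varpi_u|\le\xi$.*

*(ii) If $b\le N/8$, then at most $b$ nodes of layer $\ell$ are not live, and $\sum_u(1-\varpi_u)\le2b$.*

The proof is in Appendix A.1. Define
$$w_i=\frac1r\sum_{u:\,i\in P_u}\varpi_u\in[0,1],\qquad \omega=\sum_{i\in S}w_i,\qquad U=\sum_{i\in S}w_i(x_i+\eta_i).$$
The total weight lost is
$$\Lambda:=\sum_{i\in P}(1-w_i)\le\frac mr\sum_u(1-\varpi_u).\tag{1}$$
The coefficient of $\hat x_i$ in $y_v$ is $\frac1r\sum_{u:i\in P_u}N\pi_{vu}$, which is within $\xi$ of $w_i$. Rounding changes each input by at most $\xi$. Hence every ready node $v$ of layer $\ell$ satisfies
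$$|y_v-U|\le\xi\Big(3n+\sum_{i\in S}|\eta_i|\Big),\qquad|\omega_v-\omega|\le n\xi.\tag{2}$$

### 3.2 Protocol for Dropouts

Assume $0<\gamma<(1-\rho)(1-q)^2$. Put $\kappa=1-(1-\rho)(1-q)^2$, fix a constant $\alpha\in(0,(1-\kappa-\gamma)/2]$, and set
$$\theta=\lfloor(\kappa+\alpha)m\rfloor,\qquad K_t=K\,(d!)^{t-1},\qquad\tau=n^{-c-3}.$$
Let $p$ be a prime between $n^4K_\ell$ and $2n^4K_\ell$. It has $O(\log n)$ bits.

Each node has a *committee* of $m$ *seats*. The table gives every seat to an independent, uniformly random party. A seat of layer $t$ is *active* if its holder is online in iterations $t$ and $t+1$. A node fails if it has at most $\theta$ active seats.

To *deal* $z\in\mathbb F_p$ to a node is to draw a fresh uniform polynomial $g$ of degree at most $\theta$ with $g(0)=z$, and to send $g(k)$ to seat $k$ for each $k\in[m]$ [12].

**Algorithm 2 (RelA).**

1. *Iteration 1.* Each $i\in S$ deals $K\hat x_i$ to the $r$ first-layer nodes of its group. The *share* of a seat is $G$ times the sum of what it receives.
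2. *Iterations $t=2,\dots,\ell$.* Each active seat of a ready node $u$ of layer $t-1$ deals its share to each node $v$ of layer $t$ with $A_{vu}>0$, and attaches the counters. A receiving seat regards $u$ as live if it hears from more than $\theta$ seats of $u$. In that case it combines their messages with the senders' Lagrange coefficients at $0$. It obtains its share by applying Algorithm 1 to the results, with the coefficients multiplied by $d!$.
3. *Also in iteration $\ell$.* Each sending seat deals $\lfloor K_\ell\zeta\rfloor$ to each of these nodes, with a fresh $\zeta\sim\mathcal N(0,\tau^2)$ every time. Receiving seats add all these *blurring* messages to their shares.
4. *Iteration $\ell+1$.* Active seats of an opening node $v$ send their shares and $\omega_v$ to $P_v$. A party with more than $\theta$ shares from one node interpolates the constant term $o_v\in(-p/2,p/2)$. Its estimate is $o_v/(K_\ell\omega_v)$, clipped to $[0,1]$.
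5. *Iteration $\ell+2$.* Each party with an estimate sends it to $m$ freshly drawn uniform parties. Each online party outputs an estimate that it holds, or $1/2$ if it has none.

All online seats of a node hear from the same senders. They therefore agree on the live neighbors, the counters and the Lagrange coefficients. The numbers $d!A_{vu}$ and $d!A_{vu}/\lambda_v$ are integers. By induction on $t$, the shares of a ready node lie on one polynomial of degree at most $\theta$. Before blurring, its constant term is $K_ty_v^{(t)}$ modulo $p$. Thus Algorithm 2 emulates Algorithm 1.

## 4 Privacy Analysis

### 4.1 Knowledge of the Adversary

The *exposed set* $E\subseteq[m]$ of a possible dealing consists of the receiving seats that are corrupted or whose message is tapped. We call the table and taps *safe* if $|E\cup E'|\le\theta$ for any two possible dealings to the same node, equal or not. Safety does not depend on the history.

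Let $V$ consist of the history up to iteration $\ell$, the adversary's coins, the values and coins of $\mathcal C$, and the values of all dealings on their exposed sets.

**Lemma 4.1.** *Fix a safe table and taps, and any adaptive dropout strategy. The law of $V$ does not depend on the honest values, and $V$ is independent of the honest Gaussian samples. The whole view can be sampled from $V$ and $(o_v)_{v\text{ opens}}$ by a procedure that does not use the honest values.*

The proof is in Appendix A.2.

### 4.2 Abstract Result

**Theorem 4.2.** *For a safe table and taps, RelA is $(\varepsilon,\delta+n^{-c-1})$-DP under every adaptive dropout strategy with $|S\setminus\mathcal C|\ge h$.*

The proof is in Appendix A.3. Dropouts after the first iteration are unrestricted here. If they destroy too much of the noise, no node opens.

### 4.3 Central Accuracy under Dropouts

A set of parties *hits* a committee if it holds at least $(\gamma+\alpha)m$ of its seats. Since $m-\theta\ge(\gamma+\alpha)m$, the set $F$ hits the committee of every failed node.

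**Lemma 4.3.** *There is a constant $C_0$ such that, if $C_1$ is large enough, the following hold with probability at least $1-n^{-c-1}$.*

*(i) The table and taps are safe.*

*(ii) Each party holds $O(r\log n)$ seats.*

*(iii) Every set of $f\le\gamma n$ parties hits at most $C_0f/m$ committees.*

*Moreover, for an oblivious history with $|O^{(t)}\cap O^{(t+1)}|\ge(1-\gamma)n$ for all $t$, no node fails with probability at least $1-n^{-c-1}$.*

The proof is in Appendix A.4. We can now state the main result.

**Theorem 4.4.** *Fix $\rho,q\in[0,1)$, $0<\gamma<(1-\rho)(1-q)^2$ and $c\ge1$. RelA runs for $O(\log n)$ iterations. With probability at least $1-n^{-c}$, each party sends and receives $O(r\log^2n)$ messages of $O(\log n)$ bits. There is a constant $C_2$ such that the following hold whenever $|S\setminus\mathcal C|\ge h$.*

*(a) **Privacy.** RelA is $(\varepsilon,\delta+n^{-c})$-DP for any number of adaptive dropouts.*

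*(b) **Oblivious dropouts.** If $|O^{(t)}\cap O^{(t+1)}|\ge(1-\gamma)n$ for all $t$, and in particular if $f\le\gamma n$, then*
$$\mathrm{MSE}\le(1+\beta)\frac{\sigma^2}{hs}+5n^{-c}.$$

*(c) **Targeted dropouts.** With probability at least $1-n^{-c}$, the table has the following property simultaneously for all $x$ and all histories with $f\le\min\{\gamma n,\ \beta hr/C_2\}$. The weights satisfy $\sum_i(1-w_i)\le C_2f/r$. With probability at least $1-n^{-c}$, all outputs are within $n^{-c}$ of the clipping to $[0,1]$ of*
$$\frac{\sum_{i\in S}w_ix_i}{\sum_{i\in S}w_i}+Z,$$
*where $Z$ is a centered Gaussian of variance at most $(1+\beta)\sigma^2/(hs)$. Moreover,*
$$\mathrm{MSE}\le(1+\beta)\frac{\sigma^2}{hs}+\Big(\frac{C_2f}{rs}\Big)^2+5n^{-c}.$$

The proof is in Appendix A.5.

For comparison with [1], suppose that all parties start, and take $h=n_H$, $r=1$, $\beta=1/n$ and $c\ge3$. Part (b) gives error $(1+1/n)\sigma^2/(n_Hn)+5n^{-c}$, although $\gamma n$ parties leave at arbitrary later times. In part (c), if $h=\Omega(n)$ and $\beta$ is constant, a constant $r$ already covers every $f\le\gamma n$.

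The factor $n/n_H$ arises because corrupted parties know their own noise. An honest majority can avoid it.

**Theorem 4.5.** *Let $q=0$, $2\rho+\gamma<1$ and $h=\lceil(1-\gamma)n\rceil$. There is a variant of RelA with $\mathrm{polylog}\,n$ iterations and, with high probability, $r\,\mathrm{polylog}\,n$ bits per party, which needs no assumption on $|S\setminus\mathcal C|$ and has these properties.*

- *It is $(\varepsilon,\delta+n^{-c})$-DP for any number of targeted dropouts.*
- *Theorem 4.4(b) for $f\le\gamma n$, and Theorem 4.4(c), hold with $(1+\beta)\sigma^2/(hs)$ replaced by $(1+2\beta)\sigma^2/s^2$.*

Up to the factor $1+2\beta$, this is the variance of the Gaussian mechanism run by a trusted curator. The proof is in Appendix A.6.

### 4.4 Sampling the Topology Locally

**Proposition 4.6.** *The public random table can be replaced by a fixed table, known to the adversary before it chooses $\mathcal C$, and two preliminary iterations that use only private coins. These cost $O(r\log^2n)$ messages of $O(\log^2n)$ bits per party. Parties that miss the second preliminary iteration are not counted in $S$.*

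*If the first online set is chosen before these coins are drawn, parts (a) and (c) of Theorem 4.4 remain valid. So does part (b) when $F$ is a uniformly random set of a given size at most $\gamma n$.*

The proof is in Appendix A.7.

## 5 Lower Bounds

### 5.1 The Error of IncA when Dropouts Occur

In IncA, party $i$ draws a Gaussian $\eta_i^\star$ and writes $x_i+\eta_i^\star=\sum_{t=0}^Tz_{i,t}$. Each $z_{i,t}$ is a fixed fraction of $x_i+\eta_i^\star$ plus centered Gaussian noise. We take the fractions to be nonnegative, as in both distributions proposed in [1]. The parties compute
$$y^{(0)}=z_{:,0},\qquad y^{(t)}=W_ty^{(t-1)}+z_{:,t},$$
with nonnegative column-stochastic matrices $W_t$. Mass addressed to an offline party stays with its sender.

The values $y_i^{(T)}$ are then made public. We count this dissemination as iteration $T+1$, so the final value of a party that is offline at that point is lost. The estimate is the sum of the published values divided by the total weight of private values in them, which is at most $n$.

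**Theorem 5.1.** *Let the matrices $W_t$ be fixed or random, with at most $nM$ nonzero off-diagonal entries in total, where $M\ge1$. Suppose that, with probability at least $1/2$ over the matrices, the dropout-free execution is $(\varepsilon,\delta)$-DP against every single corrupted party. Then for every even $f\in[2,n-1]$, some oblivious history with at most $f$ permanent dropouts gives*
$$\mathrm{MSE}\ge\frac1{6240}\Big(\frac fn\Big)^2\frac{\sigma^2}{nMT}.$$

The proof, in Appendix A.8, bounds the variance, so changing the target mean does not help. Under a constant fraction of dropouts, IncA needs $MT=\Omega(n)$ to reach the central rate.

### 5.2 Limits for All Protocols

**Theorem 5.2.** *Consider any protocol with public coins and independent private coins, in which the recipients of first-iteration messages do not depend on the private values. Let $S=P$ and $f<n$.*

*(a) Suppose each party sends at most $M$ messages. An adversary that sees only the endpoints of messages can, with $f$ permanent dropouts, force $\mathrm{MSE}\ge\frac1{4n^2}\lfloor f/(M+1)\rfloor^2$ on some dataset.*

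*(b) Suppose the dropout-free execution is $(\varepsilon,\delta)$-DP against a set of $n-f$ corrupted parties. Then some oblivious history with $f$ permanent dropouts gives $\mathrm{MSE}\ge\frac{(1-\delta)f}{2(1+e^\varepsilon)n^2}$ on some dataset.*

The proof is in Appendix A.9. With $M=\Theta(r\log^2n)$ and $f>M$, part (a) matches the bias $O(f/(rn))$ of Theorem 4.4(c) up to a factor $O(\log^2n)$. Part (b) shows that the error is $\Omega(1/n)$ for fixed $\varepsilon,\delta$ once $\rho+\gamma>1$.

## 6 Related Work

*Correlated noise.* The closest work is IncA [1], whose model we adopt. GOPA [2] uses pairwise masks and rolls them back after dropouts, but further dropouts during the rollback leave residual noise. CorDP-DME [3] optimizes the correlations for a single round, and its error grows with the number of dropouts. These protocols are simpler than RelA and avoid secret sharing.

*Secure aggregation.* The protocols of [4, 5, 6] recover exact sums after dropouts, but rely on a server that stays online and hears from everyone. The sparse ones [5, 6] are analyzed for dropouts independent of their random graph. Li et al. [7] remove the server and find the exact threshold between survivors and colluders for perfect secrecy. They assume correlated keys and broadcast channels, and each party receives a message from every surviving party.

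*Committees.* Emulating reliable nodes by committees goes back to Bracha [11], and Lemma 4.3 is a standard sampling argument. Our transfer of shares is the resharing of [13, 14], used between successive committees in [15]. For oblivious dropouts and $q=0$, exact summation along a tree of committees follows from these tools, and we claim no novelty for that mechanism. However, the scalable protocols [8, 9, 10] route the result through a single small committee, which targeted dropouts can remove. Sampling DP noise inside a secure computation, as in Theorem 4.5, is due to Dwork et al. [17]. Chiaroscuro [26] combines gossip and DP noise using threshold homomorphic encryption.

*Fault-tolerant averaging.* Our counters come from push-sum [20], and approximate agreement from [21]. The resignation rule follows threshold rules on expanders [22, 23]. Counting under adaptive crashes is studied without privacy in [24, 25]. The averaging algorithm of Kowalski and Olkowski [25] is the closest of these to Algorithm 1. What privacy additionally requires is Lemma 3.1(i): bounded coefficients that agree up to a polynomially small error, for any number of failures. Hiding that error is an instance of the familiar noise-flooding technique. The proof of Theorem 5.2(b) is a standard local-model argument (cf. [27]).

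## 7 Conclusion and Future Work

Permanent dropouts need not cost a decentralized protocol its central-DP accuracy. Targeted dropouts add only a bias that no protocol can avoid, up to logarithmic factors.

Our results are asymptotic, and the constants are not optimized. RelA chooses its own topology, whereas the privacy theorems of [1] apply to any topology that meets their rank condition. Open questions include closing the $\log^2n$ gap, finding the exact threshold for $q>0$, and handling active adversaries or crashes in the middle of an iteration.

## A Deferred Proofs

### A.1 Proof of Lemma 3.1

*Part (i).* If no node below layer $\ell$ fails, then no node resigns and $\pi=A^{2L}$. In this case we take $\varpi=\mathbf 1$, and both parts follow. If no node of layer $\ell$ is ready, we take $\varpi=0$, and (i) is vacuous.

In the remaining case, let $\Pi_t$ be the diagonal projection onto the live nodes of layer $t$. Mixing applies $B=A\Pi_L\cdots A\Pi_1$. We have $\|B\|_2\le1$ and
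$$0\le B_{vu}\le(A^L)_{vu}\le1/N+2^{-L}.$$

An Agreement step applies $M_t=(I+J_t)A\Pi_{t-1}$. Here $J_t$ is diagonal, with entry $1/\lambda_v-1\in[0,1/3]$ at a ready node $v$ and $0$ elsewhere. The row of $M_t$ at a ready node is a probability vector supported on live nodes.

Let $\nu$ be a row vector with sum zero, supported on the ready nodes of layer $t$. Then $\nu M_t$ has sum zero and is supported on ready nodes of layer $t-1$. Moreover,
$$\|\nu M_t\|_2\le\|\nu A\|_2+\|\nu J_tA\|_2\le\Big(\frac1{16}+\frac13\Big)\|\nu\|_2\le\frac12\|\nu\|_2 .$$

Now $\pi=M_\ell\cdots M_{L+2}B$. Applying the contraction to the difference of two basis vectors gives $|\pi_{vu}-\pi_{v'u}|\le2\cdot2^{-L}$ for ready $v,v'$. Each ready row of $\pi$ is a convex combination of rows of $B$, so $0\le N\pi_{vu}\le1+N2^{-L}$.

Let $v_0$ be a ready node with the largest counter $a_{v_0}$, and set $\varpi_u=\min\{1,N\pi_{v_0u}\}$. Then $|N\pi_{vu}-\varpi_u|\le3N2^{-L}\le\xi$.

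*Part (ii).* Let $b_t$ nodes of layer $t$ fail, and let $\Delta_t$ be the set of nodes of that layer that are not live. Suppose $|\Delta_{t-1}|\le N/8$. A node $v$ resigning in layer $t$ has $(A\mathbf 1_{\Delta_{t-1}})_v>1/4$. Hence coordinate $v$ of $(A-\frac1N\mathbf 1\mathbf 1^\top)\mathbf 1_{\Delta_{t-1}}$ exceeds $1/8$. This vector has squared norm at most $|\Delta_{t-1}|/256$, so
$$|\Delta_t|\le b_t+|\Delta_{t-1}|/4 .$$
By induction, $|\Delta_t|\le b_1+\dots+b_t\le b\le N/8$ for all $t$. In particular, ready nodes exist in layer $\ell$. Summing the recursion gives $\sum_t|\Delta_t|\le4b/3$.

Let $\bar a^{(t)}$ equal $a^{(t)}$ on live nodes and $0$ elsewhere. Its entries lie in $[0,1]$. In both phases, $\bar a_v^{(t)}\ge(A\bar a^{(t-1)})_v$ for live $v$. Since $A$ is doubly stochastic,
$$\mathbf 1^\top\bar a^{(t)}\ge\mathbf 1^\top\bar a^{(t-1)}-|\Delta_t|,\qquad \mathbf 1^\top\bar a^{(1)}=N-|\Delta_1|.$$
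Thus $Na_{v_0}\ge N-4b/3$. By (i), $\sum_u(1-\varpi_u)\le4b/3+N\xi$, which is at most $2b$ because $b\ge1$ in this case. ∎

### A.2 Proof of Lemma 4.1

Draw all Gaussian samples in advance, and condition on them and on $x$. Reveal $V$ one iteration at a time.

The next online set is a function of what has been revealed. The history determines the counters and which dealings take place. An honest dealing uses a fresh polynomial and has $|E|\le\theta$. Its values on $E$ are therefore uniform, whatever its secret and whatever happened before. A corrupted dealing is a function of the revealed values and the corrupted parties' coins. Hence the conditional law of $V$ is the same for all honest values and all honest Gaussian samples. This proves the first claim.

For an opening node $v$, let $H_v$ be the polynomial of its final shares. Everything after iteration $\ell$ is a function of $V$, the polynomials $H_v$ and fresh coins. It remains to sample the $H_v$.

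For $|E|\le\theta$, let $\mathcal Z(E)$ be the space of polynomials of degree at most $\theta$ that vanish on $E\cup\{0\}$. Its dimension is $\theta-|E|$. If $|E\cup E'|\le\theta$, then $\mathcal Z(E)\cap\mathcal Z(E')=\mathcal Z(E\cup E')$, and counting dimensions gives
$$\mathcal Z(E)+\mathcal Z(E')=\mathcal Z(E\cap E').\tag{3}$$

The polynomial $H_v$ is a linear combination of the polynomials dealt to $v$, with coefficients determined by the history. Let $E_1,\dots,E_k$ be the exposed sets of the honest dealings with nonzero coefficient. Node $v$ has a live neighbor, which has more than $\theta$ active seats. By safety, at most $\theta$ of these are corrupted. So $v$ receives an honest blurring dealing, and $k\ge1$.

Condition on $V$, on the Gaussian samples and on all polynomials dealt before iteration $\ell$. The honest polynomials of iteration $\ell$ are then independent, and each is uniform on a coset of its space $\mathcal Z(E)$. Thus the $H_v$ are independent, and $H_v$ is uniform on a coset of $\sum_j\mathcal Z(E_j)$.

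Safety gives $|(E_1\cap\dots\cap E_j)\cup E_{j+1}|\le\theta$ for each $j<k$. By (3), the sum of the spaces equals $\mathcal Z(I_v)$, where $I_v=\bigcap_jE_j$. So $H_v$ is uniform subject to its values on $I_v\cup\{0\}$. Its values on $I_v$ are determined by $V$, and $H_v(0)=o_v$. This is the required sampling procedure. ∎

### A.3 Proof of Theorem 4.2

By Lemma 4.1, it suffices to consider the pair $(V,(o_v)_v)$. The variable $V$ determines $S$, the weights and the set of opening nodes. If that set is empty, nothing depends on the honest values.

If some node $v$ opens, then $a_v\le\frac1N\sum_u\varpi_u+\xi$. Together with (1) and $mN/r\le2n$, this gives
$$\frac1N\sum_u(1-\varpi_u)\le\frac{\beta h}{16n}+\xi,\qquad\Lambda\le\frac{\beta h}8+2n\xi\le\frac{\beta h}6.\tag{4}$$
Given $V$, the honest $\eta_i$ keep their original law. Since $w^2\ge1-2(1-w)$, the variable $U$ is then Gaussian with variance
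$$\sigma_\star^2\sum_{i\in S\setminus\mathcal C}w_i^2\ \ge\ \sigma_\star^2(h-2\Lambda)\ \ge\ (1+\beta/2)(1-\beta/3)\sigma^2\ \ge\ \sigma^2 .$$
Its sensitivity is at most one. Hence releasing $V$, and also $U$ if some node opens, is $(\varepsilon,\delta)$-DP.

For each opening $v$, select one honest blurring sample $\zeta_v$, which exists by Appendix A.2. As $K_\ell y_v$ is an integer,
$$o_v\equiv\lfloor K_\ell(y_v+\zeta_v)\rfloor+(\text{the other blurring terms})\pmod p .$$
Define an ideal experiment by replacing each $y_v$ with $U$ in this formula. It is a post-processing of the release above, so it is $(\varepsilon,\delta)$-DP.

Condition on $V$, on all $\eta_i$ and on the unselected blurring samples. The two experiments then differ only by shifts of the independent Gaussians $\zeta_v$. Their total variation distance is at most $\sum_v|y_v-U|/\tau$. By (2) and $\sigma_\star\le2n$, its expectation is at most
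$$N\cdot3n^2\xi/\tau\le3n^{-c-3}.$$
The real experiment is therefore DP with parameters $\varepsilon$ and $\delta+3(1+e^\varepsilon)n^{-c-3}\le\delta+n^{-c-1}$. ∎

### A.4 Proof of Lemma 4.3

There are $\ell N\le n^3$ nodes, and each is the target of at most $2dm$ possible dealings.

(i) For two dealings to one node, the seats lie in $E\cup E'$ independently, each with probability at most $\kappa$. Hoeffding's inequality gives $\Pr[|E\cup E'|>\theta]\le e^{-2\alpha^2m}$. A union bound leaves failure probability at most $n^{-c-2}$ for large $C_1$.

(ii) A party's number of seats is binomial with mean $\ell Nm/n\le2r\ell=O(r\log n)$. The Chernoff bound gives the claim with failure probability at most $n^{-c-2}$.

(iii) For $z\in(0,\gamma]$, the ratio $\mathrm{KL}(\gamma+\alpha\,\|\,z)/\ln(e/z)$ is continuous and positive. It tends to $\gamma+\alpha$ as $z\to0$. It is therefore at least a constant $c_0>0$.

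Let $1\le f\le\gamma n$ and $z=f/n$. By the Chernoff bound, a fixed set of $f$ parties hits a given committee with probability at most $(z/e)^{c_0m}$. Put $k=\lceil3f/(c_0m)\rceil$, so that $f\le c_0mk/3$. The committees are independent, so the probability that some set of size $f$ hits $k$ of them is at most
$$(e/z)^f\,n^{3k}\,(z/e)^{c_0mk}\le\big(n^3e^{-2c_0m/3}\big)^k\le n^{-c-3}.$$
Sum over $f$ and take $C_0=3/c_0$.

For the last claim, a node of layer $t$ fails only if the fixed set $P\setminus(O^{(t)}\cap O^{(t+1)})$ hits its committee. This has probability at most $e^{-2\alpha^2m}$, and a union bound finishes the proof. ∎

### A.5 Proof of Theorem 4.4

*Cost.* There are $\ell+2=O(\log n)$ iterations. Each seat sends and receives $O(m)$ messages. Each party also sends $rm$ messages in iteration 1 and receives at most $rm$ in iteration $\ell+1$. In the last iteration it sends at most $m$ and, by the Chernoff bound, receives $O(m)$ with high probability. Lemma 4.3(ii) gives the total. Shares and counters have $O(\log n)$ bits.

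*Privacy.* The table and taps are independent of $x$. Part (a) follows from Theorem 4.2 and Lemma 4.3(i).

*Weights under targeted dropouts.* Fix a table satisfying Lemma 4.3(iii), and take $C_2=64C_0/(1-\gamma)$. For a history as in (c), we have $b\le C_0f/m$. Hence
$$\frac{2b}N\le\frac{2C_0f}{rn}\le\frac{\beta h}{32n},$$
and Lemma 3.1(ii) applies. Every ready node of layer $\ell$ has
$$a_v\ge1-2b/N-\xi\ge1-\beta h/(16n),$$
so it opens. By (1), $\Lambda\le2C_0f/r$. By (4) and $s\ge h$, we have $\omega\ge s-\Lambda\ge(1-\beta/6)s$.

*Delivery.* At most $b/r$ groups have no live node in layer $\ell$. They contain at most $C_0f/r\le(1-\gamma)n/2$ parties. So at least $(1-\gamma)n/2$ parties obtain an estimate and forward it. The probability that some online party receives none is at most $ne^{-(1-\gamma)m/2}\le n^{-c-1}$.

*Numerical error.* With probability at least $1-n^{-c-1}$, every Gaussian sample is within $n/2$ standard deviations of zero. Then $\sum_i|\eta_i|\le n^3$, and each $|\zeta|\le n\tau$. The integer $K_\ell y_v$ plus its blurring terms has absolute value at most $3n^3K_\ell<p/2$, so it equals $o_v$. By (2),
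$$|o_v/K_\ell-U|\le\xi(3n+n^3)+dm(n\tau+\xi)\le n^{-c-1}.$$
We also have $|U|\le2n^3$, $\omega\ge5/6$ and $|\omega_v-\omega|\le n\xi$. It follows that $|o_v/(K_\ell\omega_v)-U/\omega|\le n^{-c}$.

*Variance and bias.* The table and history fix the weights. So $U/\omega$ is Gaussian, with mean $\sum_{i\in S}w_ix_i/\omega$ and variance
$$\frac{\sigma_\star^2\sum_{i\in S}w_i^2}{\omega^2}\le\frac{\sigma_\star^2}\omega\le\frac{1+\beta/2}{1-\beta/6}\cdot\frac{\sigma^2}{hs}\le(1+\beta)\frac{\sigma^2}{hs}.$$
Its bias with respect to $\bar x_S$ has absolute value
$$\frac1\omega\Big|\sum_{i\in S}(1-w_i)(x_i-\bar x_S)\Big|\le\frac\Lambda\omega\le\frac{C_2f}{rs}.$$
Clipping does not increase the error, and it bounds the error by one. The numerical error adds at most $3n^{-c}$ to the MSE, and the two exceptional events add at most $2n^{-c-1}$. This proves (c).

*Oblivious dropouts.* By Lemma 4.3, $b=0$ except with probability $n^{-c-1}$. Then all $w_i=1$, and all nodes of layer $\ell$ are live and open. All parties in $O^{(\ell+1)}\cap O^{(\ell+2)}$ forward an estimate. The calculation above applies with $\Lambda=0$ and proves (b). ∎

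### A.6 Proof of Theorem 4.5

We use the following result [13, 16]. If $2\theta+k<m<p$, then $m$ parties with private channels can evaluate any arithmetic circuit over $\mathbb F_p$ with perfect security against $\theta$ passive corruptions and $k$ crashes. The cost is polynomial in $m$, $\log p$ and the circuit size.

Choose $\alpha\le(1-2\rho-\gamma)/3$ and $k=\lceil(\gamma+\alpha)m\rceil-1$. Then $2\theta+k<m$.

Parties now deal their values without noise. Before iteration 1, each first-layer committee $u$ securely computes a uniformly random sharing of $\lfloor K\eta_u\rfloor$, where
$$\eta_u\sim\mathcal N\big(0,(1+\beta/2)\sigma^2/N\big).$$
The circuit takes its random bits and field elements as XORs and sums of the seats' random inputs. Inverting the Gaussian distribution function to $O(\log n)$ bits gives a circuit of polylogarithmic size whose output is within total variation distance $\xi$ of the desired law. In iteration 1, each seat adds $N$ times its noise share to its share.

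A seat that misses one of the preliminary iterations stops for good. The remaining seats exchange a presence message in each of these iterations, so they know how many have stopped. If more than $k$ have, they all stop and the node fails. A failed node is still hit by $F$, so the bound $b\le C_0f/m$ is unchanged. For an oblivious history with $f\le\gamma n$, no committee is hit with high probability, as in Appendix A.4.

Fix a safe table and a history. A stopped computation involves no private value, and its result is never used. By perfect security, each other computation can be replaced by an honest dealing of the noise, since the corrupted seats' views can be simulated from their shares. Replacing the sampled noise by its exact law costs at most $N\xi$ in total variation. Lemma 4.1 then applies unchanged.

Now put
$$U=\sum_{i\in S}w_ix_i+\sum_u\varpi_u\eta_u .$$
Failed first-layer nodes have $\varpi_u=0$ by the construction in Appendix A.1. The first bound in (2) becomes $\xi(3n+2N+\sum_u|\eta_u|)$. Its expectation is $O(n^2\xi)$, and it is $O(n^3\xi)$ on the event used in Appendix A.5. These bounds suffice in both proofs.

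If a node opens, (4) gives $\sum_u\varpi_u^2\ge(1-\beta/3)N$. All the $\eta_u$ are independent of $V$. So the variance of $U$ given $V$ lies between $\sigma^2$ and $(1+\beta/2)\sigma^2$. The lower bound gives privacy as in Appendix A.3.

For accuracy, $f\le\gamma n$ implies $s\ge h$. Appendix A.5 then applies with
$$\operatorname{Var}(U/\omega)\le\frac{(1+\beta/2)\sigma^2}{(1-\beta/6)^2s^2}\le(1+2\beta)\frac{\sigma^2}{s^2}.\qquad∎$$

### A.7 Proof of Proposition 4.6

Fix one table that satisfies Lemma 4.3(ii) and (iii). These properties do not involve $\mathcal C$. Call its seat holders the *registrars* of each node.

In the first preliminary iteration, each online registrar draws a uniformly random committee for its node. It sends this proposal to all registrars of that node and of its neighbors in the adjacent layers. The node's committee is the proposal of its first online registrar. All online recipients agree on which proposal this is.

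In the second iteration, each registrar that was online in the first sends the committees of its node and of the neighbors to the node's new seat holders. For nodes of layers $1$ and $\ell$, it also informs the attached group. A party that misses this iteration acts as offline until the last iteration.

A node with no registrar online in both iterations sends nothing, and we count it as failed. For the analysis, give it a random committee if it has none, and let all dealings to it take place. This only enlarges the adversary's view.

Given the first online set, the committees are independent and uniform, so Lemma 4.3 applies to them. This gives (a). The additional failed nodes have all their registrars in $F$, so there are at most $C_0f/m$ of them. This gives (c), with $C_0$ doubled.

By Lemma 4.3(iii), each node has at least $m/C_0$ distinct registrars. A uniformly random $F$ contains them all with probability at most $\gamma^{m/C_0}$, which is at most $n^{-c-5}$ for large $C_1$. A union bound over the nodes gives (b).

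Finally, each party holds $O(r\log n)$ seats in each table, and each seat accounts for $O(m)$ messages of $O(m\log n)$ bits. Each group member receives $O(rm)$ further such messages. ∎

### A.8 Proof of Theorem 5.1

Fix $x$, and let $\|X\|^2=\mathbb E\operatorname{Var}(X\mid W_1,\dots,W_T)$. This seminorm comes from a positive semidefinite bilinear form. Call the sum of the published values the *numerator*. Let $\Psi$ be its largest squared seminorm over oblivious histories with at most $f$ permanent dropouts. The maximizing history has MSE at least $\Psi/n^2$.

In the dropout-free execution, the net flow from $i$ to $j$ in iteration $t$ is
$$\phi_{ij}^{(t)}=W_{t;j,i}\,y_i^{(t-1)}-W_{t;i,j}\,y_j^{(t-1)}.$$
Column stochasticity gives
$$x_i+\eta_i^\star=y_i^{(T)}+\sum_{t=1}^T\sum_{j\ne i}\phi_{ij}^{(t)}.\tag{5}$$

*Privacy forces noisy flows.* Condition on matrices for which privacy holds. Each term on the right of (5) is known to a party other than $i$. It is Gaussian, with a mean affine in $x_i$ and a variance independent of $x$. Its standard deviation is therefore at least $\sigma$ times the absolute value of its slope in $x_i$.

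The slopes sum to one, so these standard deviations sum to at least $\sigma$. Over all $i$, there are at most $n+2nM\le3nM$ nonzero terms. Sum over $i$, apply the Cauchy–Schwarz inequality and average over the matrices. This gives
$$\sum_i\|y_i^{(T)}\|^2+\sum_t\sum_{i\ne j}\|\phi_{ij}^{(t)}\|^2\ge\frac{n\sigma^2}{6M}.\tag{6}$$

*Dropouts expose the flows.* Let $X,Y\subseteq P$ be disjoint, with $|X\cup Y|\le f$. Let $\Gamma_t(X,Y)$ be the numerator when $X$ is offline from iteration $t$ on and $Y$ from iteration $t+1$ on. Write $\Phi_t(Y,X)=\sum_{i\in Y,\,j\in X}\phi_{ij}^{(t)}$.

Flows between survivors cancel in the numerator. Up to iteration $t$, flows between online parties equal those of the dropout-free execution. Hence
$$\Gamma_t(X,Y)-\Gamma_t(X\cup Y,\emptyset)=\Phi_t\big(Y,\,P\setminus(X\cup Y)\big).$$
Subtracting this from the same identity with $X=\emptyset$ expresses $\Phi_t(Y,X)$ as a signed sum of four numerators. Thus $\|\Phi_t(Y,X)\|\le4\sqrt\Psi$.

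Give the parties independent uniform signs $\chi_i$. The sum $\sum_{i\in Y,j\in X}\chi_i\chi_j\phi_{ij}^{(t)}$ is a signed sum of four values of $\Phi_t$, so its seminorm is at most $16\sqrt\Psi$. Averaging its square over the signs gives
$$\sum_{i\in Y,\,j\in X}\|\phi_{ij}^{(t)}\|^2\le256\,\Psi.$$
Averaging over uniformly random disjoint $X,Y$ of size $f/2$ then gives $\sum_{i\ne j}\|\phi_{ij}^{(t)}\|^2\le1024\,\Psi n^2/f^2$.

Similarly, dropping a set $X$ of at most $f$ parties in iteration $T+1$ shows that $\|\sum_{i\in X}y_i^{(T)}\|\le2\sqrt\Psi$. Random signs and a random $X$ of size $f$ give $\sum_i\|y_i^{(T)}\|^2\le16\,\Psi n/f$.

The left side of (6) is therefore at most $1040\,T\Psi n^2/f^2$. Hence $\Psi\ge\sigma^2f^2/(6240\,nMT)$. ∎

### A.9 Proof of Theorem 5.2

(a) Fix a set $I$ of $k=\lfloor f/(M+1)\rfloor$ parties. From iteration 2 on, drop $I$ and all recipients of its first-iteration messages. At most $f$ parties leave. The survivors' views have the same law whether the values in $I$ are all $0$ or all $1$. The two means differ by $k/n$, so one of the two errors is at least $k^2/(4n^2)$.

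(b) Give the $f$ honest parties independent uniform bits, and drop them from iteration 2 on. The outputs are functions of the corrupted parties' view after iteration 1 and of their coins. This view is the same as in the dropout-free execution, so it is $(\varepsilon,\delta)$-DP.

Given the public coins, each first-iteration message depends only on its sender's value and private coins. The bits therefore remain independent given the view. Let $p_i$ be the posterior probability that $x_i=1$. By DP, any guess of $x_i$ errs with probability at least $(1-\delta)/(1+e^\varepsilon)$. Hence
$$\mathbb E\,[p_i(1-p_i)]\ge\tfrac12\,\mathbb E\min\{p_i,1-p_i\}\ge\frac{1-\delta}{2(1+e^\varepsilon)} .$$
The average MSE is at least the expected posterior variance of the mean, which is $n^{-2}\sum_i\mathbb E[p_i(1-p_i)]$. Some dataset has MSE at least this average. ∎
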